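# Bounding the Error of Quadratic Models of Noisy Functions by the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a quadratic approximately fits noisy values of a function with a Lipschitz continuous gradient at $n+1$ affinely independent points, a theorem of Kannan and Wild bounds its value and gradient errors on a ball that is centered at one of the points and contains the others. The usual proofs of such bounds estimate Taylor remainders. But is a Taylor expansion needed? We prove the theorem, with smaller constants, by applying the mean value theorem twice to the difference between the model and the function. We also compare this proof with the shortest Taylor-based proof that we know, which takes more steps but gives still smaller constants.

## 1 Introduction and Motivation

Many derivative-free methods [3] replace a smooth function $f_s$ on $\mathbb{R}^n$ by a quadratic

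$$q(x) = c + g^Tx + \frac12 x^THx, \qquad H = H^T.$$

If only a noisy version $f$ of $f_s$ can be observed, there is little reason to interpolate exactly. Kannan and Wild [5] instead minimize $\|H\|_F$ subject to

$$|q(x_i) - f(x_i)| \le \epsilon \qquad \text{for all } x_i \in \mathcal{X}, \tag{1}$$

where $\mathcal{X}$ is the set of sampled points. Their main approximation result [5, Theorem 2.2] bounds the errors in $q$ and $\nabla q$ on a ball containing $\mathcal{X}$. It assumes that $\nabla f_s$ is Lipschitz continuous on the ball and that $\mathcal{X}$ has $n+1$ affinely independent points, one of which is the center. The proof expands about an arbitrary point of the ball, subtracts two such expansions, and estimates two integrals, two Hessian terms, and two residuals.

The shortest earlier route that we know expands about the center instead. It is standard for linear interpolation (see [3] and [6, Theorem 2 and Corollary 1]), and the corresponding bounds for inexact linear models appear in [9] and [7, Theorem 2.5]. Recent versions treat quadratic models without noise [2, Theorem 17] and with noise [1, Theorem 3.5 and Lemma 2.9], using other measures of the geometry of $\mathcal{X}$. This route needs a Taylor remainder estimate, followed by a step that carries information from the center to the rest of the ball.

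In this paper we dispense with both. The function $q - f_s$ is small at the two ends of each segment joining the center to a sample point, so its derivative along that segment is small somewhere. Its gradient varies little, so that derivative is small on the whole ball. Thus $n$ independent segments control the gradient everywhere, and the gradient controls the values.

Controlling a gradient through derivatives along the edges of a simplex, where Rolle's theorem applies, is a classical device in finite element interpolation. See Synge [8, Section 3.8] and Zlámal [10] for triangles, and [4] for related estimates in higher dimensions. We claim no credit for this device. Our contribution is to observe that it gives the whole theorem of [5], with its noise terms and constants, without an auxiliary lemma.

Section 2 fixes notation and recalls the bounds to be proved. Section 3 gives the proof and compares it with the earlier ones. In Section 4 we briefly treat the only other theorem of [5], which concerns an active-set method. Section 5 summarizes the results.

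## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm. The errors of interest are

$$e^q(x) = q(x) - f_s(x), \qquad e^g(x) = \nabla e^q(x) = Hx + g - \nabla f_s(x).$$

Up to a relabeling of the points, the following are the hypotheses of [5, Theorem 2.2].

**Assumption 2.1.** *Let $\Delta > 0$ and $\mathcal{B}_0 = \{x : \|x - x_0\| \le \Delta\}$.*

1. *The function $f_s$ is continuously differentiable, and its gradient has Lipschitz constant $\gamma_f$ on $\mathcal{B}_0$.*
2. *The set $\mathcal{X} \subset \mathcal{B}_0$ includes $x_0, x_1, \ldots, x_n$, and the matrix $Y = \frac{1}{\Delta}[\,x_1 - x_0 \ \cdots \ x_n - x_0\,]$ is invertible.*
3. *The quadratic $q$ satisfies (1).*

We abbreviate

$$\epsilon^f = \epsilon + \max_{0 \le i \le n} |f(x_i) - f_s(x_i)|, \qquad \kappa = \sqrt{n}\,\|Y^{-1}\|,$$

$$L = \gamma_f + \|H\|, \qquad L_F = \gamma_f + \|H\|_F .$$

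In this notation, [5, Theorem 2.2] asserts that Assumption 2.1 implies, for all $x \in \mathcal{B}_0$,

$$\|e^g(x)\| \le \frac{5\kappa}{2} L_F\Delta + \frac{2\kappa\epsilon^f}{\Delta}, \qquad |e^q(x)| \le \frac{5\kappa + 1}{2} L_F\Delta^2 + (2\kappa + 1)\epsilon^f. \tag{2}$$

The only result from calculus that we need is the mean value theorem on a segment. Since $e^q$ is differentiable and $\mathcal{B}_0$ is convex, for each $y \in \mathcal{B}_0$ there is a $\xi \in \mathcal{B}_0$ with

$$e^q(y) - e^q(x_0) = \langle e^g(\xi),\, y - x_0\rangle. \tag{3}$$

## 3 Error Bounds

The following theorem implies (2) term by term, because $L \le L_F$.

**Theorem 3.1.** *If Assumption 2.1 holds, then for all $x \in \mathcal{B}_0$,*

$$\|e^g(x)\| \le 2\kappa L\Delta + \frac{2\kappa\epsilon^f}{\Delta}, \tag{4}$$

$$|e^q(x)| \le 2\kappa L\Delta^2 + (2\kappa + 1)\epsilon^f. \tag{5}$$

*Proof.* By the triangle inequality, $e^g$ is $L$-Lipschitz on $\mathcal{B}_0$ and $|e^q(x_i)| \le \epsilon^f$ for $i = 0, \ldots, n$. For $i = 1, \ldots, n$, let $\xi_i$ be the point given by (3) for $y = x_i$. Any $x \in \mathcal{B}_0$ is within $2\Delta$ of $\xi_i$, and hence

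$$|\langle e^g(x), x_i - x_0\rangle| \le |e^q(x_i) - e^q(x_0)| + \Delta\,\|e^g(x) - e^g(\xi_i)\| \le 2\epsilon^f + 2L\Delta^2. \tag{6}$$

These $n$ inner products are the entries of $\Delta Y^Te^g(x)$. Therefore

$$\|e^g(x)\| \le \|Y^{-1}\|\,\|Y^Te^g(x)\| \le \frac{\kappa}{\Delta}\left(2\epsilon^f + 2L\Delta^2\right),$$

which is (4). Now (3) with $y = x$ gives $|e^q(x)| \le \epsilon^f + \Delta\|e^g(\xi)\|$, and applying (4) at $\xi$ yields (5). □

The proof uses Lipschitz continuity and the form of $q$ only to bound $\|e^g(x) - e^g(\xi_i)\|$ in (6). It therefore applies to any differentiable $q$ and $f_s$ satisfying (1) and part 2 of Assumption 2.1, provided that $2L\Delta$ is replaced throughout by $\sup_{x,y \in \mathcal{B}_0}\|e^g(x) - e^g(y)\|$.

### 3.1 Comparison with Taylor-based proofs

To compare like with like, we record what expansion about the center gives in the present setting. The bounds below are those of [7, Theorem 2.5] for linear models, applied to $f_s - q$ with the zero model. The appendix proves them in the shortest form that we know. They play no part in the proof of Theorem 3.1.

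**Proposition 3.2.** *If Assumption 2.1 holds, then for all $x \in \mathcal{B}_0$,*

$$\|e^g(x)\| \le \left(\frac{\kappa}{2} + 1\right)L\Delta + \frac{2\kappa\epsilon^f}{\Delta}, \qquad |e^q(x)| \le \frac{\kappa + 1}{2}L\Delta^2 + (2\kappa + 1)\epsilon^f. \tag{7}$$

*For every $n \ge 1$, $\Delta > 0$, and $\gamma_f, \epsilon \ge 0$, both bounds are attained in an example with $Y = I$.*

The gradient bound in (7) has a term without the factor $\kappa$, so deducing (2) from it also requires a lower bound on $\kappa$. One has $\kappa \ge 1$ because $Y^{-1}$ maps each column of $Y$, which has norm at most one, to a unit vector. Table 1 lists what each route to (2) requires beyond the inversion of $Y^T$, which all three share.

Table 1: Three proofs of (2). The curvature coefficients multiply $L_F$ for the proof in [5] and $L$ for the other two.

| | Proof in [5] | Expansion about $x_0$ | Theorem 3.1 |
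|---|---|---|---|
| Taylor remainder estimate | yes | yes | no |
| Difference of two expansions | yes | no | no |
| Transfer of the gradient bound from $x_0$ to $x$ | no | yes | no |
| Lower bound on $\kappa$ | no | yes | no |
| Further curvature estimate for the value bound | yes | yes | no |
| Curvature coefficient, gradient | $5\kappa/2$ | $\kappa/2 + 1$ | $2\kappa$ |
| Curvature coefficient, value | $(5\kappa+1)/2$ | $(\kappa+1)/2$ | $2\kappa$ |

The additional steps behind (7) improve the curvature coefficients of Theorem 3.1 by a factor of less than four. The noise terms are the same in all three proofs, and Proposition 3.2 shows that they cannot be reduced when $Y = I$.

## 4 Deleting Constraints

The other theorem of [5] concerns the computation of $q$. Split the coefficients of $q$ into a Hessian part $z_h$, scaled so that $\|z_h\| = \|H\|_F$, and an affine part $z_l \in \mathbb{R}^{n+1}$. The constraints (1) are linear in these coefficients. Each iteration of the active-set method in [5] solves

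$$\min_{p_h, p_l}\left\{\frac12 p_h^Tp_h + p_h^Tz_h : \Phi_{wh}p_h + \Phi_{wl}p_l = 0\right\}, \tag{8}$$

where the rows of $[\Phi_{wh} \ \ \Phi_{wl}]$ correspond to the constraints in the working set.

Theorem 4.5 of [5] supposes, among other things, that $\operatorname{rank}(\Phi_{wl}) = n+1$ and that deleting a constraint with a negative multiplier lowers this rank. It concludes that the rank can be restored by adding a constraint, after which descent or optimality follows. The next proposition shows that the supposed loss of rank cannot occur.

**Proposition 4.1.** *Let $\lambda$ be a vector of Lagrange multipliers for (8). If $\lambda_j \ne 0$, then deleting row $j$ of $\Phi_{wl}$ does not change its rank.*

*Proof.* The objective in (8) does not involve $p_l$, so stationarity with respect to $p_l$ reads $\Phi_{wl}^T\lambda = 0$. Since $\lambda_j \ne 0$, row $j$ is a linear combination of the other rows. □

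When $\operatorname{rank}(\Phi_{wl}) = n+1$, the identity used here is the second block row of [5, (22)]. The signs attached in [5] to the two sides of a constraint do not affect whether a multiplier is zero. Hence, in exact arithmetic, [5, Theorem 4.5] holds vacuously, and its rank-restoring step is never invoked.

## 5 Concluding Remarks

We have given short proofs of the two theorems in [5].

- **Error bounds.** Under the original hypotheses, the bounds of [5, Theorem 2.2] follow from the mean value theorem and the single estimate (6). The resulting curvature constants are smaller than the original ones, though larger than those obtained by expanding about the center.

- **Working sets.** In exact arithmetic, deleting a constraint with a nonzero multiplier preserves the rank of the affine block. The case analyzed in [5, Theorem 4.5] therefore does not arise.

## A Appendix

### A.1 Proof of Proposition 3.2

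*Proof.* For $x \in \mathcal{B}_0$ and $d = x - x_0$, the $L$-Lipschitz continuity of $e^g$ gives

$$\begin{aligned} |e^q(x) - e^q(x_0) - \langle e^g(x_0), d\rangle| &= \left|\int_0^1 \langle e^g(x_0 + td) - e^g(x_0), d\rangle\,dt\right| \\ &\le \int_0^1 Lt\|d\|^2\,dt \le \frac{L\Delta^2}{2}. \end{aligned} \tag{9}$$

Since $|e^q(x_i)| \le \epsilon^f$ for $i = 0, \ldots, n$, taking $x = x_i$ bounds each entry of $\Delta Y^Te^g(x_0)$ in absolute value by $L\Delta^2/2 + 2\epsilon^f$. Hence

$$\|e^g(x_0)\| \le \kappa\left(\frac{L\Delta}{2} + \frac{2\epsilon^f}{\Delta}\right).$$

For general $x \in \mathcal{B}_0$, Lipschitz continuity and (9) give, respectively,

$$\|e^g(x)\| \le \|e^g(x_0)\| + L\Delta, \qquad |e^q(x)| \le \epsilon^f + \Delta\|e^g(x_0)\| + \frac{L\Delta^2}{2},$$

and (7) follows.

For the example, let $\mathcal{X}$ consist of $x_0 = 0$ and the coordinate vectors scaled by $\Delta$, so that $Y = I$ and $\kappa = \sqrt n$. With $\mathbf{1}$ denoting the vector of ones, take $q = 0$ and

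$$f(x) = f_s(x) = -\frac{\gamma_f}{2}\|x\|^2 + b\,\mathbf{1}^Tx - \epsilon, \qquad b = \frac{\gamma_f\Delta}{2} + \frac{2\epsilon}{\Delta}.$$

Then $f(x_0) = -\epsilon$ and $f(x_i) = \epsilon$ for $i \ge 1$, so Assumption 2.1 holds with $L = \gamma_f$ and $\epsilon^f = \epsilon$. At $x = -\Delta\mathbf{1}/\sqrt n$ we have

$$\|e^g(x)\| = \gamma_f\Delta + \sqrt n\,b, \qquad e^q(x) = \frac{\gamma_f\Delta^2}{2} + \sqrt n\,b\Delta + \epsilon,$$

which are the right-hand sides in (7). □

## References

[1] A. Chaudhry, K. Scheinberg, and S. Sun, *Powell-style model-based derivative-free optimization with complexity guarantees*, arXiv:2609.09441, 2026.

[2] Y. Chen, W. Hare, and L. Roberts, *Accuracy and relationships of quadratic models in derivative-free optimization*, arXiv:2605.12819, 2026.

[3] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, PA, 2009.

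[4] A. Hannukainen, S. Korotov, and M. Křížek, *On Synge-type angle condition for $d$-simplices*, Applications of Mathematics, 62 (2017), pp. 1–13.

[5] A. Kannan and S. M. Wild, *Obtaining quadratic models of noisy functions*, Preprint ANL/MCS-P1975-1111, Argonne National Laboratory, 2012.

[6] A. G. Marchetti and D. Bonvin, *Interpolation-based gradient-error bounds for use in derivative-free optimization of noisy functions*, arXiv:2507.19661, 2025.

[7] A. E. Schwertner and F. N. C. Sobral, *On complexity constants of linear and quadratic models for derivative-free trust-region algorithms*, arXiv:2205.11358, 2022.

[8] J. L. Synge, *The Hypercircle in Mathematical Physics*, Cambridge University Press, Cambridge, 1957.

[9] A. Verdério, E. W. Karas, L. G. Pedroso, and K. Scheinberg, *On the construction of quadratic models for derivative-free trust-region algorithms*, EURO Journal on Computational Optimization, 5 (2017), pp. 501–527.

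[10] M. Zlámal, *On the finite element method*, Numerische Mathematik, 12 (1968), pp. 394–409.
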